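# LONGER CHAINS, THINNER MARGINS: DIMENSION–MARGIN TRADE-OFFS FOR INFERENCE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theory of multi-step reasoning models a language model as a key–query embedding of a partial order. Its main theorem states that an order of width $w$ and height $h$ embeds in dimension $2w$, and that every $m$-dimensional embedding has margin $O(\sqrt{m/h})$. We show that the margin bound is false in every sufficiently large dimension, and we find the correct rate. Every embedding has margin $O(\sqrt m\,h^{-2/m})$, and the exponent $2/m$ is asymptotically optimal, including the constant 2. For bounded width we prove a much faster decay, with exponent $\Omega(m^{-1/2})$. As a consequence, a chain needs dimension $(\log h)^{2-o(1)}$ even for an inverse-polylogarithmic margin, where packing arguments give only $(\log h)^{1-o(1)}$. Conversely, we construct embeddings in every dimension $m\ge w+1$ whose margin decays with exponent $O((w/m)^{1/3})$.

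## 1 INTRODUCTION

Anonymous (2026) proposed a geometric explanation for the difficulty of long reasoning chains. Statements form a partially ordered set, and a model decides whether one statement supports another from the sign of an inner product. Theorem 2 of that work makes two claims. The dimension needed is at most twice the width, and the margin in dimension $m$ is at most a constant times $\sqrt{m/h}$.

Two standard tools bound such margins. Sphere packing gives polynomial decay in $h$, with an exponent of order $1/m$. Spectral methods remain effective up to dimension about $\log^2h$, but give only logarithmic decay. On the constructive side, a chain has margin of order $1/h$ in dimension 2, and random projection gives constant margin in dimension $O(\log^3h)$. These results, reviewed in Appendix A, leave the rate of decay in a fixed dimension undetermined.

This paper makes three contributions:

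1. We determine, asymptotically in $m$, the best exponent in a margin bound that depends only on height and dimension. It is $(2+o(1))/m$.

2. For bounded width, we raise the exponent to $\Omega(m^{-1/2})$. The proof shows that the margin of a chain can always be doubled by passing to a $2^{-O(\sqrt m)}$ fraction of its nodes and changing coordinates.

3. We lower the sufficient dimension to $w+1$ and show that additional dimensions reduce the exponent to $O((w/m)^{1/3})$. This disproves the $\sqrt{m/h}$ bound, already for a single chain.

## 2 THEORETICAL LIMITS OF THE MARGIN

Throughout, $c$ and $C$ denote positive universal constants whose values may change between occurrences. Logarithms are natural unless a base is shown.

### 2.1 Inference Graphs and Their Embeddings

An *inference graph* $\mathcal G=(V,E)$ is a finite partial order, with all loops included in $E$. We write $u\to v$ for $(u,v)\in E$ and set $n=|V|$, $N=|E|$ and $\rho=N/n^2$. The height $h$ is the size of a largest chain. The width $w$ is the least number of chains that partition $V$.

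**Definition 1.** *An $m$-dimensional **embedding** is a pair of maps $\mathrm q,\mathrm k:V\to\mathbb R^m$ whose score matrix $A(u,v)=\langle \mathrm q(u),\mathrm k(v)\rangle$ is positive on edges and nonpositive on non-edges. It is **canonical** if $\|A\|_{\mathrm F}^2=N$. Its **margin** $\epsilon$ is then the least score of an edge.*

This is the normalization in Definition 4 of Anonymous (2026) and in the proof of their Theorem 2. Their Definition 2 also fixes a choice of coordinates, which does not affect scores. Read literally, it would multiply every margin by $n$, which would only strengthen our counterexamples.

Any matrix $A$ of rank at most $m$ with the correct signs can be rescaled to a canonical embedding, with margin

$$\epsilon=\frac{\sqrt N}{\|A\|_{\mathrm F}}\min_{(u,v)\in E}A(u,v).\tag{1}$$

### 2.2 How Large Can the Margin Be?

Our main result is the following (see Appendix C for the proof).

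**Theorem 1.** *Let $\mathcal G$ be an inference graph with width $w$ and height $h$.*

1. *For every $m\ge w+1$, there is an $m$-dimensional canonical embedding with*
$$\epsilon\ \ge\ c\sqrt\rho\;h^{-C(w/m)^{1/3}}.$$

2. *For every $m\ge2$, all $m$-dimensional canonical embeddings satisfy*
$$\epsilon\ \le\ C\sqrt{\rho m}\;n^{-2/m}\ \le\ C\sqrt m\;h^{-2/m}.$$

3. *For every $m\ge1$, all $m$-dimensional canonical embeddings satisfy*
$$\epsilon\ \le\ \frac{C\sqrt{\rho m}}{\log(2n/w)}\Big(\frac nw\Big)^{-c/\sqrt m}.$$

The exponent in part 2 is optimal up to a factor $1+O(m^{-1/4})$, as we prove in Appendix D.

**Theorem 2.** *For every $m\ge C$ and $h\ge2$, some inference graph of height $h$ has an $m$-dimensional canonical embedding with*
$$\epsilon\ \ge\ c\,h^{-(2+Cm^{-1/4})/m}.$$

The graphs in Theorem 2 are wide, and part 3 shows that this is necessary. To state the consequence for narrow graphs, note that $n\ge h$. Also $\rho\ge1/(2w)$, by counting the edges inside $w$ covering chains.

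**Corollary 1.** *For $m\ge w+1$, the optimal margin $\epsilon^*$ of $\mathcal G$ in dimension $m$ satisfies*
$$\frac c{\sqrt w}\,h^{-C(w/m)^{1/3}}\ \le\ \epsilon^*\ \le\ C\sqrt m\,(h/w)^{-c/\sqrt m}.$$

For fixed width and $0<\delta<1$, the dimension needed to keep margin $h^{-\delta}$ as $h\to\infty$ therefore lies between $c\delta^{-2}$ and $Cw\delta^{-3}$. Likewise, margin $(\log h)^{-O(1)}$ requires $m=\Omega\big((\log h/\log\log h)^2\big)$. Each of these lower bounds is the square of the corresponding packing bound.

### 2.3 What Remains of the Square-Root Rate?

By part 2, the bound $\epsilon\le C\sqrt{m/h}$ holds for $m\le4$. By part 1, it fails for every sufficiently large fixed $m$, since chains then have margin at least $ch^{-1/4}$.

The earlier proof relies on the orthogonality of the matrix $Q$ in its equation 17. That matrix is not orthogonal: for $n=3$, its last two columns have inner product $1/2$. The earlier $2w$-dimensional construction also needs repair, because it assigns score zero to edges between different covering chains. Part 1 handles those edges.

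The qualitative case for splitting a chain survives. A segment of length at most $\exp(m^{1/3})$ can be embedded with constant margin. Beyond length $\exp(\sqrt m)$, each further factor of $\exp(C\sqrt m)$ in length at least halves our upper bound on the margin.

## 3 CONCLUSION

Height alone forces the margin to decay with exponent $(2+o(1))/m$, and no larger exponent holds for all inference graphs. For bounded width, the exponent lies between constant multiples of $m^{-1/2}$ and $m^{-1/3}$. We do not close this second gap, and we have not optimized the constants.

## A RELATED WORK

**Margins of Chains:** For unit vectors in unrestricted dimension, the optimal margin of a chain has order $1/\log h$ (Forster et al., 2003). The use of the Hilbert matrix against triangular patterns goes back to Kwapień & Pełczyński (1970); see also Srinivasan & Yehudayoff (2023). The comparison between factorization norms and approximate rank (Lee & Shraibman, 2009; Alon et al., 2013) places the approximate rank of the triangular matrix between the orders $\log^2h$ and $\log^3h$. The upper bound is the base case of our construction. In our normalization, the lower-bound method gives $\epsilon\le C\sqrt m/\log h$, which says nothing about the dimension once $\epsilon\le1/\log h$. Part 3 multiplies this bound by $h^{-c/\sqrt m}$.

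**Dimension in Retrieval:** Weller et al. (2025) bound margins by sphere packing. Bangachev et al. (2026) sharpen this for top-$k$ retrieval and show that a unit-norm margin $\gamma$ is nearly attained in dimension $O(\gamma^{-2}\log n)$. Gokhale et al. (2026) study reachability embeddings. Their $\Omega(n)$ bound for general acyclic graphs shows that the linear dependence on $w$ in part 1 is necessary. Milo (2026) bounds the rank of matrices whose entries on one side of the diagonal are small in absolute value, a hypothesis that is unavailable here.

**Borrowed Techniques:** Recording the first reachable node of each covering chain is a standard index (Jagadish, 1990). The correction terms in equation 3 follow the pattern of the Heisenberg group law, and the construction is related in spirit to rough vertical curves in that group (Kozhevnikov, 2011; Antonelli & Young, 2024). Lemma 3 is a version for cones of the cap estimates used in convex approximation (Dudley, 1974; Vitale, 1985), and its exponent is the classical one. Lemma 5 is an instance of Klein's trace inequality. Lemma 6 uses the argument of Powers & Størmer (1970).

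## B CANONICAL EMBEDDINGS AND BOUNDED VECTORS

Both upper bounds begin with the following reduction.

**Lemma 1.** *Let $A$ be the score matrix of an $m$-dimensional canonical embedding. There are a set $V'\subseteq V$ with $|V'|\ge n/2$ and vectors $a_u,b_u$ in the unit ball of $\mathbb R^m$ such that*
$$\langle a_u,b_v\rangle=\frac{A(u,v)}{4\sqrt{\rho m}}\qquad(u,v\in V').$$

*Proof.* Write the compact singular value decomposition as $A=U\Sigma W^T$. Take the rows of $U\Sigma$ as queries and the rows of $W$ as keys. Then $\sum_u|\mathrm q(u)|^2=N$ and $\sum_u|\mathrm k(u)|^2\le m$. By Markov's inequality, at least $n/2$ nodes satisfy both $|\mathrm q(u)|\le2\sqrt{N/n}$ and $|\mathrm k(u)|\le2\sqrt{m/n}$. Divide the queries and keys by these respective bounds. ∎

## C PROOF OF THEOREM 1

### C.1 Construction of the Embedding

We first approximate a short chain. We then reuse the same coordinates at every scale, at a total cost of two extra dimensions.

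**Lemma 2.** *There is a universal constant $C_1$ with the following property. For all integers $\ell\ge1$ and $M\ge2$, some matrix $F$ indexed by $\{0,\dots,M-1\}$ has rank at most $C_1\ell^3$ and satisfies*
$$\tfrac14M^{-10/\ell}\le\operatorname{sgn}(y-x)F(x,y)\le2\qquad(x\ne y).$$

*Proof.* Let $B=2^\ell$, and write $i,j\in\{0,\dots,B-1\}$ in binary, most significant bit first. Then
$$\operatorname{sgn}(j-i)=\sum_{k=1}^{\ell}\mathbf 1[i_{<k}=j_{<k}]\,(j_k-i_k).$$
The $k$th term is the inner product of $e_{i_{<k}}\otimes(1,-i_k)$ and $e_{j_{<k}}\otimes(j_k,1)$, where the $e$'s are standard basis vectors. Hence $\operatorname{sgn}(j-i)=\langle u_i,v_j\rangle$ with $|u_i|^2,|v_j|^2\le2\ell$.

By the lemma of Johnson & Lindenstrauss (1984), for any $K\ge2$ vectors and $0<\tau<1/2$, some linear map into dimension $O(\tau^{-2}\log K)$ preserves their squared norms within a factor $1\pm\tau$. Apply it to the vectors $u_i\pm v_j$ with $\tau=1/(8\ell)$. Polarization gives a matrix $T$ of rank $O(\ell^3)$ with
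$$|T(i,j)-\operatorname{sgn}(j-i)|\le\tfrac14\quad\text{for all }i,j.\tag{2}$$

Put $r=\lceil\log_BM\rceil$ and $\theta=1/32$. Let $x_0,\dots,x_{r-1}$ be the base-$B$ digits of $x$, most significant first, and similarly for $y$. Define
$$\begin{aligned}F(x,y)={}&\sum_k\theta^{2k}\big[T(x_k,y_k)-T(x_k,x_k)\big]\\&+\sum_{k<l}\theta^{k+l}\big[T(x_k,y_l)-T(y_k,y_l)+T(x_l,y_k)-T(x_l,x_k)\big].\end{aligned}\tag{3}$$
The terms involving both arguments sum to $\sum_{k,l}\theta^{k+l}T(x_k,y_l)$. This matrix equals $ZTZ^T$, where row $x$ of $Z$ is $\sum_k\theta^ke_{x_k}$. Every other term depends on only one argument. Thus $\operatorname{rank}F\le\operatorname{rank}T+2$.

Suppose $x$ and $y$ first differ at digit $p$. Every bracket with $k<p$ vanishes. By equation 2, the bracket with $k=p$ in the first sum is within $1/2$ of $\operatorname{sgn}(y-x)$. All entries of $T$ have absolute value at most $5/4$, so the remaining terms have total absolute value at most
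$$\tfrac52\,\theta^{2p}\big((1-\theta)^{-2}-1\big)<\tfrac14\theta^{2p}.$$
Hence $\theta^{2p}/4\le\operatorname{sgn}(y-x)F(x,y)\le2$. Finally, $p<\log_BM$ gives $\theta^{2p}\ge M^{-10/\ell}$. ∎

**Proposition 1.** *For $m\ge w+1$, the graph $\mathcal G$ has a score matrix of rank at most $m$ with entries in $[-1,1]$ and edge scores at least $ch^{-C(w/m)^{1/3}}$.*

*Proof.* Partition $V$ into $w$ chains. Let $i(v)$ be the chain containing $v$, and let $p(v)\in\{1,\dots,h\}$ be the position of $v$ in it. Let $t_i(u)$ be the first position in chain $i$ reachable from $u$, or $h+1$ if there is none. By transitivity, $u\to v$ exactly when $p(v)\ge t_{i(v)}(u)$.

If $m<C_1w$, use
$$A(u,v)=\frac{p(v)+1-t_{i(v)}(u)}h.$$
This is linear in the key $(e_{i(v)},p(v))\in\mathbb R^{w+1}$. It has the correct signs, entries in $[-1,1]$, and edge scores at least $1/h$. This suffices when $C\ge C_1^{1/3}$.

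If $m\ge C_1w$, apply Lemma 2 with $M=2h+1$ and $\ell=\lfloor(m/(C_1w))^{1/3}\rfloor$, and use
$$A(u,v)=\tfrac12F\big(2t_{i(v)}(u)-2,\ 2p(v)-1\big).$$
The two arguments are never equal, and the second is larger exactly on edges. The columns belonging to one chain have rank at most $C_1\ell^3$, so $\operatorname{rank}A\le m$. Edge scores are at least $(3h)^{-10/\ell}/8$. ∎

These matrices satisfy $\|A\|_{\mathrm F}\le n$, so equation 1 proves part 1.

### C.2 The Bound for Arbitrary Width

**Lemma 3.** *Let $m\ge2$, and let $a_x,b_x$ $(1\le x\le s)$ lie in the unit ball of $\mathbb R^m$. Suppose that $\langle a_x,b_x\rangle\ge\gamma>0$ for all $x$, and that $\langle a_x,b_y\rangle\le0$ for $x>y$. Then $\gamma\le121\,s^{-2/m}$.*

*Proof.* Rescaling the vectors to unit length preserves the hypotheses. Let $K_x$ be the convex cone generated by $b_1,\dots,b_x$, with $K_0=\{0\}$, and set
$$\psi_x(g)=\max_{z\in K_x}\big(2\langle g,z\rangle-|z|^2\big).$$
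Then $0=\psi_0\le\psi_1\le\dots\le\psi_s\le|g|^2$.

Fix $x$. Choose orthonormal coordinates in which $a_x=(\cos\theta,-\sin\theta,0)$ and $b_x=(\cos\theta,\sin\theta,0)$, where $0\le\theta<\pi/4$ and $\cos2\theta\ge\gamma$. Consider the region
$$R_x=\{(g_1,g_2,g_\perp):\ 2\le g_1\le3,\ |g_2|\le1,\ |g_\perp|^2\le\gamma\}.$$
On $R_x$, both $\langle g,a_x\rangle$ and $\langle g,b_x\rangle$ are positive. Taking $z=\langle g,b_x\rangle b_x$ gives $\psi_x(g)\ge\langle g,b_x\rangle^2$.

For $z\in K_{x-1}$ we have $\langle a_x,z\rangle\le0$, so $\langle g,z\rangle\le\langle g-\langle g,a_x\rangle a_x,z\rangle$. This gives $\psi_{x-1}(g)\le|g|^2-\langle g,a_x\rangle^2$. Therefore, on $R_x$,
$$\psi_x(g)-\psi_{x-1}(g)\ge(g_1^2-g_2^2)\cos2\theta-|g_\perp|^2\ge2\gamma.$$

Let $\omega_d$ be the volume of the unit ball of $\mathbb R^d$, with $\omega_0=1$. Each $R_x$ has volume $2\omega_{m-2}\gamma^{(m-2)/2}$ and lies in the ball of radius $\sqrt{11}$. Integrating the telescoping sum over that ball gives
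$$4s\,\omega_{m-2}\,\gamma^{m/2}\le11^{1+m/2}\omega_m.$$
Since $\omega_m=(2\pi/m)\omega_{m-2}\le4\omega_{m-2}$, the claim follows. ∎

To prove part 2, list the set $V'$ of Lemma 1 in an order extending $\to$. Then apply Lemma 3 with $s\ge n/2$ and $\gamma=\epsilon/(4\sqrt{\rho m})$.

### C.3 The Bound for Small Width

Call a sequence $(a_x,b_x)_{x=1}^s$ of pairs of vectors in the unit ball of $\mathbb R^m$ *ordered* if $\langle a_x,b_y\rangle\ge0$ for $x\le y$ and $\langle a_x,b_y\rangle\le0$ for $x>y$.

**Theorem 3.** *If an ordered sequence of length $s$ satisfies $\langle a_x,b_y\rangle\ge\gamma>0$ for all $x\le y$, then*
$$\gamma\le\frac{C}{\log(2s)}\,s^{-c/\sqrt m}.$$

We will find a long interval on which the queries and keys lie close to two orthogonal subspaces. Rescaling these subspaces then shortens most of the vectors without changing any score.

We use Hilbert's inequality (Hardy et al., 1952), which extends to vectors coordinate by coordinate:
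$$\Big|\sum_{i\ne j}\frac{\langle F_i,G_j\rangle}{j-i}\Big|\le\pi\Big(\sum_i|F_i|^2\Big)^{1/2}\Big(\sum_j|G_j|^2\Big)^{1/2}.\tag{4}$$
We also use the elementary bounds
$$S_B\le\sum_{j\le B,\ j\ne i}\frac1{|i-j|}\le2S_B\quad(1\le i\le B),\qquad S_B:=\sum_{k=1}^{B-1}\frac1k\ge\log B.\tag{5}$$

For an interval $J$ of indices, let $\mathbb E_J$ denote the uniform average over $x\in J$. Set $P_J=\mathbb E_J\,a_xa_x^T$ and $Q_J=\mathbb E_J\,b_xb_x^T$. These matrices are positive semidefinite with trace at most 1. For $\eta>0$, define
$$\phi_\eta(P)=P(P+\eta I)^{-1},\qquad\Lambda_\eta(J)=\operatorname{Tr}\big(\phi_\eta(P_J)\phi_\eta(Q_J)\big)\ge0.$$
Thus $\Lambda_\eta$ measures the overlap of queries and keys in directions of second moment about $\eta$ or more. For positive semidefinite $P$ of trace at most 1, inspecting eigenvalues gives
$$\|\phi_\eta(P)\|_{\mathrm F}^2\le\min\{m,\ \eta^{-1},\ \eta^{-2}\}.\tag{6}$$

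The first lemma uses the sign pattern to bound the overlap between different intervals.

**Lemma 4.** *For consecutive disjoint nonempty intervals $X_1,\dots,X_B$ of an ordered sequence,*
$$\sum_{i\ne j}\frac{\operatorname{Tr}\big(\phi_\eta(P_{X_i})\phi_\eta(Q_{X_j})\big)}{|i-j|}\le\pi B\eta^{-3/2}.$$

*Proof.* For $x\in X_i$, put $f_x=(P_{X_i}+\eta I)^{-1}a_x$ and $g_x=(Q_{X_i}+\eta I)^{-1}b_x$. Let $\tau=\eta^{-3/2}$ and define
$$F_i=\mathbb E_{X_i}\big(\tau^{1/2}a_x,\ \tau^{-1/2}a_x\otimes f_x\otimes f_x\big).$$
Define $G_i$ in the same way from $b_x$ and $g_x$.

For $i\ne j$, draw $x\in X_i$ and $y\in X_j$ independently and uniformly. Then $|\langle a_x,b_y\rangle|=\operatorname{sgn}(j-i)\langle a_x,b_y\rangle$. Using $|t|\le(\tau+t^2/\tau)/2$, we obtain
$$\begin{aligned}\operatorname{Tr}\big(\phi_\eta(P_{X_i})\phi_\eta(Q_{X_j})\big)&=\mathbb E\,\langle a_x,b_y\rangle\langle f_x,g_y\rangle\\&\le\tfrac12\operatorname{sgn}(j-i)\,\mathbb E\Big[\langle a_x,b_y\rangle\big(\tau+\langle f_x,g_y\rangle^2/\tau\big)\Big]\\&=\tfrac12\operatorname{sgn}(j-i)\,\langle F_i,G_j\rangle.\end{aligned}$$

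Next, let $x,x'$ be independent and uniform in $X_i$, and let $\lambda_k$ be the eigenvalues of $P_{X_i}$. Then
$$|\mathbb E\,a_x\otimes f_x\otimes f_x|^2=\mathbb E\,\langle a_x,a_{x'}\rangle\langle f_x,f_{x'}\rangle^2\le\|\mathbb E f_xf_x^T\|_{\mathrm F}^2=\sum_k\frac{\lambda_k^2}{(\lambda_k+\eta)^4}\le\eta^{-3}=\tau^2.$$
Hence $|F_i|^2\le2\tau$, and likewise $|G_j|^2\le2\tau$. Equation 4 completes the proof. ∎

The second lemma compares an interval with its parts. It uses the potential $H_\eta(P)=\log\det(I+P/\eta)$, which lies in $[0,\operatorname{Tr}(P)/\eta]$.

**Lemma 5.** *If $P$ is the average of positive semidefinite matrices $P_1,\dots,P_B$, then*
$$\frac1B\sum_i\|\phi_\eta(P_i)-\phi_\eta(P)\|_{\mathrm F}^2\le2\Big(H_\eta(P)-\frac1B\sum_iH_\eta(P_i)\Big).$$

*Proof.* For real $u,v\ge1$,
$$\frac12\Big(\frac1v-\frac1u\Big)^2=\int_v^u\Big(\frac1v-\frac1t\Big)\frac{dt}{t^2}\le\int_v^u\Big(\frac1v-\frac1t\Big)dt=\frac uv-1-\log\frac uv.$$
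Put $U_i=I+P_i/\eta$ and $W=I+P/\eta$, and fix orthonormal eigenbases of both. Apply the inequality to each eigenvalue $u$ of $U_i$ and each eigenvalue $v$ of $W$. Summing with weights equal to the squared inner products of the eigenvectors gives
$$\tfrac12\|W^{-1}-U_i^{-1}\|_{\mathrm F}^2\le\operatorname{Tr}(U_iW^{-1})-m-\log\det U_i+\log\det W.$$
Here $W^{-1}-U_i^{-1}=\phi_\eta(P_i)-\phi_\eta(P)$. Average over $i$, noting that $\operatorname{Tr}(U_iW^{-1})$ averages to $m$. ∎

The third lemma turns small overlap into a pair of orthogonal subspaces.

**Lemma 6.** *Let $\Lambda(J)=\int_0^\infty\Lambda_\eta(J)\,d\eta$. There is an orthogonal projection $\Pi$ with*
$$\mathbb E_J\big(|(I-\Pi)a_x|^2+|\Pi b_x|^2\big)\le\sqrt{2\Lambda(J)}.$$

*Proof.* Write $P=P_J$ and $Q=Q_J$, with eigenvalues $\lambda_i$ and $\mu_j$. Let $c_{ij}$ be the squared inner products between their orthonormal eigenvectors, so that $(c_{ij})$ is doubly stochastic. Replacing $\lambda$ and $\mu$ in the denominator by their maximum shows that
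$$\int_0^\infty\frac{\lambda\mu\,d\eta}{(\lambda+\eta)(\mu+\eta)}\ge\min(\lambda,\mu).$$
Thus $\Lambda(J)\ge\sum c_{ij}\min(\lambda_i,\mu_j)$. Also $\sum c_{ij}\max(\lambda_i,\mu_j)\le2$. With $R=P^{1/2}$ and $S=Q^{1/2}$, Cauchy–Schwarz gives
$$\operatorname{Tr}(RS)=\sum_{i,j} c_{ij}\sqrt{\lambda_i\mu_j}\le\sqrt{2\Lambda(J)}.$$

Let $\Pi$ project onto the span of the eigenvectors of $D=R-S$ with nonnegative eigenvalue. We have $P-Q=\frac12\big(D(R+S)+(R+S)D\big)$, so
$$\operatorname{Tr}\big((2\Pi-I)(P-Q)\big)=\operatorname{Tr}\big(|D|(R+S)\big)\ge\operatorname{Tr}(D^2).$$
The inequality holds because $e^T(R+S)e\ge|e^TDe|$ for each unit eigenvector $e$ of $D$. Expanding both sides yields $\operatorname{Tr}((I-\Pi)P)+\operatorname{Tr}(\Pi Q)\le\operatorname{Tr}(RS)$, which proves the claim. ∎

We now combine the three lemmas.

**Proposition 2.** *Let $L=\lceil C_2\sqrt m\rceil$, where $C_2$ is a sufficiently large universal constant. Given an ordered sequence of length $s\ge4^L$, there are a set of at least $s/4^L$ indices and vectors $\tilde a_x,\tilde b_x$ in the unit ball of $\mathbb R^m$ such that $\langle\tilde a_x,\tilde b_y\rangle=2\langle a_x,b_y\rangle$ on this set.*

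*Proof.* Discard at most half of the sequence so that its length is divisible by $4^L$. For $0\le k\le2L$, divide it into $2^k$ equal intervals, which we call level $k$. Choose $k$ uniformly from $\{0,\dots,L-1\}$, and then choose $J$ uniformly from level $k$. We show that $\mathbb E\Lambda(J)$ is small.

Fix $\eta>0$ and an integer $1\le\ell\le L$. Let $X_1,\dots,X_B$ be the $B=2^\ell$ intervals of level $k+\ell$ inside $J$, and put
$$d_i=\|\phi_\eta(P_{X_i})-\phi_\eta(P_J)\|_{\mathrm F},\qquad d_i'=\|\phi_\eta(Q_{X_i})-\phi_\eta(Q_J)\|_{\mathrm F}.$$
By equation 6, for all $i,j$,
$$\Lambda_\eta(J)\le\operatorname{Tr}\big(\phi_\eta(P_{X_i})\phi_\eta(Q_{X_j})\big)+\eta^{-1/2}(d_i+d_j').$$
Average over $i\ne j$ with weights $1/|i-j|$. Lemma 4 and equation 5, with $S_B\ge\ell/2$, give
$$\Lambda_\eta(J)\le\frac{2\pi}{\ell\,\eta^{3/2}}+\frac2{\sqrt\eta}\cdot\frac1B\sum_i(d_i+d_i').$$

Let $\mathcal H_k\in[0,2/\eta]$ be the average of $H_\eta(P_X)+H_\eta(Q_X)$ over the intervals $X$ of level $k$. By Lemma 5 and telescoping,
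$$\mathbb E\,\frac1B\sum_i(d_i+d_i')^2\le\frac4L\sum_{k=0}^{L-1}(\mathcal H_k-\mathcal H_{k+\ell})\le\frac{8\ell}{L\eta}.$$
Cauchy–Schwarz now yields
$$\mathbb E\Lambda_\eta(J)\le\frac7\eta\Big(\frac1{\ell\sqrt\eta}+\sqrt{\frac\ell L}\Big).\tag{7}$$

The distribution of $J$ does not depend on $\ell$, so we may choose $\ell$ separately for each $\eta$. For $L^{-2}\le\eta\le L$, take $\ell=\lceil(L/\eta)^{1/3}\rceil$, which lies in $[1,L]$. Equation 7 becomes
$$\mathbb E\Lambda_\eta(J)\le17\,\eta^{-1}(\eta L^2)^{-1/6}.$$
Use this estimate on $[\eta_0,L]$, where $\eta_0=1/(L\sqrt m)\ge L^{-2}$. By equation 6, we also have $\Lambda_\eta\le m$ for $\eta<\eta_0$ and $\Lambda_\eta\le\eta^{-2}$ for $\eta>L$. Integration gives
$$\mathbb E\Lambda(J)\le\frac{\sqrt m}L+102\Big(\frac{\sqrt m}L\Big)^{1/6}+\frac1L\le2^{-15}$$
once $C_2$ is large enough.

Fix an interval $J$ with $\Lambda(J)\le2^{-15}$. It has at least $s/2^L$ elements. With $\Pi$ from Lemma 6, set
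$$a_x'=\tfrac14\Pi a_x+4(I-\Pi)a_x,\qquad b_x'=4\Pi b_x+\tfrac14(I-\Pi)b_x.$$
Then $\langle a_x',b_y'\rangle=\langle a_x,b_y\rangle$, and
$$\mathbb E_J\big(|a_x'|^2+|b_x'|^2\big)\le\tfrac18+16\sqrt{2\Lambda(J)}\le\tfrac14.$$
So at least $s/2^{L+1}\ge s/4^L$ indices satisfy $|a_x'|^2+|b_x'|^2\le1/2$. On these indices, take $\tilde a_x=\sqrt2\,a_x'$ and $\tilde b_x=\sqrt2\,b_x'$. ∎

*Proof of Theorem 3.* The output of Proposition 2 is again an ordered sequence. Apply the proposition $r=\lfloor(\log_2s)/(4L)\rfloor$ times, which is permitted because $4^{Lr}\le\sqrt s$. We obtain an ordered sequence of length $s'\ge\sqrt s$ whose scores for $x\le y$ are at least $2^r\gamma$. In particular, $2^r\gamma\le1$.

Apply equation 4 to the vectors of this sequence. Every summand is nonnegative, so equation 5 gives
$$2^r\gamma\cdot\tfrac12s'\log s'\le\pi s'.$$
Together, these two bounds give $2^r\gamma\le C/\log(2s)$. Since $2^r\ge\frac12s^{1/(4L)}$, the theorem follows. ∎

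To prove part 3, observe that the set $V'$ of Lemma 1 meets one of the $w$ covering chains in $s\ge\max\{1,n/(2w)\}$ nodes. These nodes give an ordered sequence with $\gamma=\epsilon/(4\sqrt{\rho m})$. Apply Theorem 3, using $\log(2s)\ge\frac12\log(2n/w)$. This completes the proof of Theorem 1. ∎

## D PROOF OF THEOREM 2

We place a chain beside a much larger graph of height 2. The larger graph dominates the Frobenius norm, which leaves room to scale up the scores of the chain.

Let $m'=\lceil m^{3/4}\rceil$ and $d=m-m'-3$. For large $m$ we have $d\ge m/2$. By Proposition 1 and rescaling, a chain of $h$ nodes has a score matrix $A_1$ of rank at most $m'$ with edge scores at least 1. Its entries have absolute value at most $Ch^\alpha$, where $\alpha=Cm^{-1/4}$.

Put $s=\lceil h^{1+\alpha}\rceil$ and $\delta=(2s)^{-1/d}$. Take disjoint sets $U$ and $U'$ of size $s$. Order them by $u\to v$ for all $u\in U$ and $v\in U'$, together with the loops.

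A maximal $\delta$-separated subset of the unit ball of $\mathbb R^d$ has at least $\delta^{-d}=2s$ points, since the $\delta$-balls around its points cover the unit ball. Assign distinct points $z_u$ of such a set to the nodes of $U\cup U'$, and define
$$A_2(u,v)=\delta^2-|z_u-z_v|^2+4\cdot\mathbf 1[u\in U,\ v\in U'].$$
This matrix has rank at most $d+3$ and entries in $[-4,5]$. It is at least $\delta^2$ on edges and nonpositive on non-edges.

The disjoint union of the two graphs has height $h$ and $N\ge s^2$ edges. The block-diagonal matrix $A=A_1\oplus A_2$ has the correct signs and rank at most $m$. Its edge scores are at least $\delta^2$, and
$$\|A\|_{\mathrm F}^2\le Ch^{2+2\alpha}+100s^2\le Cs^2.$$
Equation 1 therefore gives
$$\epsilon\ \ge\ c\delta^2\ \ge\ c\,h^{-2(1+\alpha)/d}\ \ge\ c\,h^{-(2+Cm^{-1/4})/m}.\qquad∎$$
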